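# A Short Proof of the Convergence Rates for Moreau-Yosida Regularization of Geometric Shape Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider shape optimization problems in which the displaced boundary has to stay in a closed convex set, and their Moreau-Yosida regularization with parameter $\gamma$. Keuthen and Ulbrich proved a convergence rate for regularized solutions that tend to a solution near which the Hessian of the objective is coercive. Under a transversality assumption, a constraint violation of order $\gamma^{-s}$ in the maximum norm implies errors of order $\gamma^{-s}$ in the value and $\gamma^{-s/2}$ in the control. We prove this theorem by inserting one test function into the regularized optimality condition and applying Taylor's formula. No derivative of the value function, semismoothness, Slater point or multiplier theorem is used. For a compact design boundary, and bounded controls and objective derivatives, we also derive their rates for the constraint violation without any smoothness of the convex set.

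**Keywords** Shape Optimization · Moreau-Yosida Regularization · Geometric Constraints · Convergence Rates · Exact Penalization

## 1 Introduction

Design problems often prescribe a region which the boundary of the unknown shape may not leave. In the method of mappings [9] the control is a displacement $u\in\mathscr U$ of a reference boundary $\Gamma_B\subset\mathbb R^d$. After elimination of the state the problem becomes

$$
\min_{u\in\mathscr U}\ j(u)\quad\text{s.t.}\quad u\in\mathscr U_{ad}:=\{u\in\mathscr U\mid x+u(x)\in C\ \ \forall x\in\Gamma_B\},\tag{1}
$$

with a closed convex set $C\subset\mathbb R^d$. Following the treatment of state constraints in [5], Keuthen and Ulbrich [7] replace (1) by

$$
\min_{u\in\mathscr U}\ j_\gamma(u):=j(u)+\frac\gamma2\|\delta_u\|_{L^2}^2,\qquad \delta_u:=\mathrm{id}+u-P_C(\mathrm{id}+u),\tag{2}
$$

where $P_C$ is the Euclidean projection onto $C$, applied pointwise.

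Their convergence analysis culminates in [7, Theorem 12], which is the subject of this paper. Let local solutions $u_\gamma$ of (2) converge to a local solution $\bar u$ of (1) near which $j''$ is coercive. Assume that $\mathscr U$ contains a bounded family of fields uniformly transversal to the constraint (Assumption 3 below). Then $\|\delta_{u_\gamma}\|_{L^\infty}\le c\gamma^{-s}$ implies, for large $\gamma$,

$$
0\le j(\bar u)-j_\gamma(u_\gamma)\le c\gamma^{-s},\qquad \|\bar u-u_\gamma\|_{\mathscr U}\le c\gamma^{-s/2}.
$$

Admissible exponents $s$ are provided by [7, Theorem 11].

Three approaches to estimates of this type are known to us. The proof in [7], modeled on Hintermüller, Schiela and Wollner [6], differentiates the value function along the path of local solutions. It bounds the derivative with an $L^1$-estimate, integrates over $\gamma$, and concludes with a growth condition obtained from semismooth calculus. The second approach, which is closest to ours, is found in Deckelnick, Hinze and Jordan [3, Theorem 3.3]; see also Hintermüller and Hinze [4]. For a convex problem with a scalar constraint, the squared error is bounded by the norm of the Lagrange multiplier times the maximal violation. This step is short, but it rests on a multiplier theorem in the space of measures and on a Slater condition. The third approach uses a Slater point to construct feasible controls close to the regularized ones, see e.g. [8]. Neither a Slater point nor a measure-valued multiplier is among the hypotheses of [7], so the last two approaches would first have to produce one.

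We bypass these constructions. Any control, shifted along a transversal field by the size of its violation, gives a test function of known sign in the optimality condition of (2). This yields the bound for which the multiplier is needed in [3], and both rates then follow from Taylor's formula. The shift is borrowed from the Slater point argument, but here the shifted control need not be feasible. Comparing two regularization parameters and sending one of them to infinity is a familiar device for Yosida approximations [1].

Section 2 fixes the setting. Section 3.1 collects two elementary facts, section 3.2 treats the constraint violation, and section 3.3 proves the main theorem, independently of section 3.2. Section 4 gives an example in which the main estimate is an equality. No result of the cited papers is used in the proofs.

We write $|\cdot|$ for the Euclidean norm and $d_C$ for the distance to $C$. Lebesgue norms are taken over $\Gamma_B$, and $\langle\cdot,\cdot\rangle$ is the pairing of $\mathscr U^*$ and $\mathscr U$. The letter $c$ stands for positive constants independent of $\gamma$.

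## 2 The reduced shape optimization problem

In [7] the objective is composed of an extension operator, a design-to-state operator, a cost functional and a Tikhonov term. This structure plays no role here, so we regard $j:\mathscr U\to\mathbb R\cup\{+\infty\}$ as given.

**Assumption 1** *The set $C\subset\mathbb R^d$, $d\ge2$, is nonempty, closed and convex. $\Gamma_B\subset\mathbb R^d$ is a bounded $(d-1)$-dimensional $C^1$-manifold of finite surface measure. The Hilbert space $\mathscr U$ is continuously embedded in the space of bounded continuous maps $\Gamma_B\to\mathbb R^d$.*

The main theorem also requires a second-order condition.

**Assumption 2** *There are $\alpha>0$ and an open ball $B\subset\mathscr U$ centered at $\bar u\in\mathscr U_{ad}$ such that $j$ is twice continuously differentiable on $B$ and*

$$
\langle j''(u)w,w\rangle\ge\alpha\|w\|_{\mathscr U}^2\qquad\forall u\in B,\ w\in\mathscr U.
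$$

*Remark:* Assumption 1 is contained in the standing hypotheses [7, Assumption 6]. These also make $j$ twice continuously differentiable near the local solutions of (1) and (2). Assumption 2 is then [7, Assumption 9], after shrinking the ball if necessary.

## 3 Pointwise geometric constraints

### 3.1 The regularized problem

Let $\gamma$ range over an unbounded set $\mathscr G\subset(0,\infty)$, for instance a sequence tending to infinity. For $\gamma\in\mathscr G$ let $u_\gamma$ be a local solution of (2) at which $j$ is differentiable. We put

$$
\tau_\gamma:=\mathrm{id}+u_\gamma,\qquad \delta_\gamma:=\delta_{u_\gamma},\qquad V(\gamma):=j_\gamma(u_\gamma).
$$

**Assumption 3** *There are $K>0$ and $v_\gamma\in\mathscr U$, $\gamma\in\mathscr G$, with*

$$
\|v_\gamma\|_{\mathscr U}\le K,\qquad \delta_\gamma^Tv_\gamma\ge|\delta_\gamma|\quad\text{on }\Gamma_B.
$$

*Remark:* For bounded $(u_\gamma)$ this follows from [7, Assumption 11]. That assumption provides $c_1>0$ and a vector field $v$ such that $v(z)^T(z-P_C(z))\ge c_1d_C(z)$ for $z\notin C$ and $(v\circ\tau_\gamma)$ is bounded in $\mathscr U$. Take $v_\gamma=c_1^{-1}v\circ\tau_\gamma$.

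We need two standard facts, whose proofs we include.

**Lemma 1** *Let Assumption 1 hold. Then*

$$
(z-P_C(z))^T(z'-P_C(z))\le d_C(z)\,d_C(z')\qquad\forall z,z'\in\mathbb R^d,\tag{3}
$$

$$
\langle j'(u_\gamma),w\rangle=-\gamma(\delta_\gamma,w)_{L^2}\qquad\forall w\in\mathscr U,\ \gamma\in\mathscr G.\tag{4}
$$

*Proof* Split $z'-P_C(z)$ into $z'-P_C(z')$ and $P_C(z')-P_C(z)$. The first part contributes at most $d_C(z)d_C(z')$ by the Cauchy-Schwarz inequality. The second contributes at most $0$ by the variational inequality of the projection. This proves (3).

Since $P_C(\tau_\gamma)$ takes values in $C$, we have $d_C(\tau_\gamma+tw)\le|\delta_\gamma+tw|$. Hence

$$
t\mapsto j(u_\gamma+tw)+\tfrac\gamma2\|\delta_\gamma+tw\|_{L^2}^2
$$

majorizes $j_\gamma(u_\gamma+tw)$, with equality at $t=0$. It therefore has a local minimum at $t=0$, and its derivative there vanishes. This is (4). □

### 3.2 Convergence rate of the constraint violation

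In this section we determine exponents $s$ for use in the main theorem. As in [6,7], we pass from an $L^1$-bound to an $L^\infty$-bound by showing that the peak of the violation cannot be too narrow. We measure the peak against a supporting hyperplane of $C$, which makes regularity of $\partial C$ unnecessary.

**Theorem 1** *Let Assumptions 1 and 3 hold, and let $\Gamma_B$ be a compact $C^1$-manifold with possibly empty boundary. Suppose that $(u_\gamma)$ is bounded in $C^1(\Gamma_B,\mathbb R^d)$ and $(j'(u_\gamma))$ is bounded in $\mathscr U^*$.*

*(i) For all $\gamma\in\mathscr G$ with $\gamma\ge1$ we have $\|\delta_\gamma\|_{L^\infty}\le c\gamma^{-1/d}$.*

*(ii) Suppose in addition that $\Gamma_B$ is of class $C^{1,\theta}$, $0<\theta\le1$, and that $(u_\gamma)$ is bounded in $C^{1,\theta}(\Gamma_B,\mathbb R^d)$. Then*

$$
\|\delta_\gamma\|_{L^\infty}\le c\gamma^{-\frac{1+\theta}{d+\theta}}
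$$

*for all $\gamma\in\mathscr G$, $\gamma\ge1$, for which $|\delta_\gamma|$ attains its maximum at a point outside $\partial\Gamma_B$.*

*Proof* Testing (4) with $v_\gamma$ gives

$$
\gamma\int_{\Gamma_B}|\delta_\gamma|\,\mathrm d\Gamma\le-\langle j'(u_\gamma),v_\gamma\rangle\le c.\tag{5}
$$

Let $|\delta_\gamma|$ attain its maximum $m$ at $x_\gamma$, with $x_\gamma\notin\partial\Gamma_B$ in case (ii). We may assume $m>0$. Define

$$
\ell(x):=\frac1m\,\delta_\gamma(x_\gamma)^T\big(\tau_\gamma(x)-P_C(\tau_\gamma(x_\gamma))\big).
$$

By (3) we have $\ell\le|\delta_\gamma|\le m=\ell(x_\gamma)$. In case (ii) the differential of $\ell$ thus vanishes at $x_\gamma$.

Cover $\Gamma_B$, independently of $\gamma$, by finitely many sets $h(D)$. Here $D\subset\mathbb R^{d-1}$ is a closed ball or half-ball, and $h$ is the restriction of a local parametrization of class $C^1$, respectively $C^{1,\theta}$. Choose one with $x_\gamma=h(y_0)$, $y_0\in D$.

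Up to an additive constant, $\ell\circ h$ is the component of $\tau_\gamma\circ h$ along a unit vector. Its gradient is therefore bounded uniformly in $\gamma$. In case (ii) the gradient is also uniformly $\theta$-Hölder continuous and vanishes at $y_0$. With $p=1$ in case (i) and $p=1+\theta$ in case (ii), the mean value theorem gives

$$
|\delta_\gamma(h(y))|\ge\ell(h(y))\ge m-c|y-y_0|^p\qquad\forall y\in D.
$$

For $0<t\le1$ we average this over $y_0+t(D-y_0)\subset D$, a set of volume $t^{d-1}\operatorname{vol}(D)$. The surface element of $h$ is bounded away from zero on $D$, so (5) yields

$$
m\le c\,t^p+c\,t^{1-d}\gamma^{-1}.
$$

The choice $t=\gamma^{-1/(p+d-1)}$ proves both claims. □

*Remark:* In [7, Theorem 11] the second estimate also requires $C$ to be of class $C^{1,\theta}$, together with a condition on the skeleton of $\partial C$. The compactness and boundedness hypotheses above are not listed in that statement, but its proof uses uniform charts and these bounds, partly through [7, Lemma 12]. The bounds hold automatically for large $\gamma$ in the situation of Theorem 2, provided that $\mathscr U$ embeds continuously in $C^1$, respectively $C^{1,\theta}$.

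### 3.3 Convergence rate of the regularized solutions

We now come to the main theorem.

**Theorem 2** *Let Assumptions 1, 2 and 3 hold, and let $u_\gamma\to\bar u$ in $\mathscr U$ as $\gamma\to\infty$. Set $M:=K\|j'(\bar u)\|_{\mathscr U^*}$. Whenever $u_\gamma\in B$, we have $V(\gamma)\le j(\bar u)$ and*

$$
\big(j(\bar u)-V(\gamma)\big)+\frac\alpha2\|u_\gamma-\bar u\|_{\mathscr U}^2+\frac\gamma2\|\delta_\gamma\|_{L^2}^2\ \le\ M\|\delta_\gamma\|_{L^\infty}.\tag{6}
$$

*In particular, if $\|\delta_\gamma\|_{L^\infty}\le c\gamma^{-s}$ for some $s>0$ and all large $\gamma$, then for all large $\gamma$*

$$
0\le j(\bar u)-V(\gamma)\le c\gamma^{-s},\qquad\|\bar u-u_\gamma\|_{\mathscr U}\le c\gamma^{-s/2}.\tag{7}
$$

*Proof* Fix $u\in B$ and put $m:=\|\delta_u\|_{L^\infty}$. For every $\eta\in\mathscr G$, inequality (3) and Assumption 3 give, pointwise on $\Gamma_B$,

$$
\delta_\eta^T(u-u_\eta)=\delta_\eta^T\big(\mathrm{id}+u-P_C(\tau_\eta)\big)-|\delta_\eta|^2\le m|\delta_\eta|\le m\,\delta_\eta^Tv_\eta.
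$$

Thus $w:=u-u_\eta-mv_\eta$ satisfies $\delta_\eta^Tw\le0$. By (4) we get $\langle j'(u_\eta),w\rangle\ge0$, and hence

$$
\langle j'(u_\eta),u-u_\eta\rangle\ge-mK\|j'(u_\eta)\|_{\mathscr U^*}.
$$

Letting $\eta\to\infty$ yields $\langle j'(\bar u),u-\bar u\rangle\ge-Mm$. Taylor's formula and Assumption 2 now show

$$
j(u)\ge j(\bar u)-M\|\delta_u\|_{L^\infty}+\frac\alpha2\|u-\bar u\|_{\mathscr U}^2.\tag{8}
$$

For $u=u_\gamma$ this is (6), because $j(u_\gamma)=V(\gamma)-\frac\gamma2\|\delta_\gamma\|_{L^2}^2$.

Since $d_C^2$ is convex, $j_\gamma$ is convex on $B$. Its local minimizer $u_\gamma$ therefore minimizes it on $B$, and $V(\gamma)\le j_\gamma(\bar u)=j(\bar u)$. So all three terms on the left of (6) are nonnegative, which gives (7). □

*Remark:* (i) By the remarks on Assumptions 1–3, Theorem 2 contains [7, Theorem 12]. As in the proof given there, the estimates concern those $\gamma$ for which $u_\gamma$ lies in the ball of coercivity. The convergence $u_\gamma\to\bar u$ is a hypothesis of both theorems. The semismoothness of $P_C$ required in [7, Assumption 7] is not needed.

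(ii) Inequality (8) says that $M\|\delta_u\|_{L^\infty}$ is a local exact penalty for (1), a classical notion [2]. The constant $M$ takes the place of the norm of the multiplier in [3].

(iii) If $\Gamma_B$ is compact as in Theorem 1 and $\mathscr U\hookrightarrow C^1(\Gamma_B,\mathbb R^d)$, then (7) holds with $s=1/d$. If the conditions of Theorem 1(ii) hold for all large $\gamma$, it holds with $s=(1+\theta)/(d+\theta)$.

## 4 Example: a straight wall

We close with an example in which everything can be computed. Let $d=2$, $\Gamma_B=[0,1]\times\{0\}$ and $C=\{z\mid z_2\le0\}$. The wall may be lifted and tilted:

$$
\mathscr U=\{u(x)=(0,a-bx_1)^T\mid a,b\in\mathbb R\},\qquad\|u\|_{\mathscr U}^2=a^2+b^2,\qquad j(u)=\tfrac12(a^2+b^2)-a.
$$

Feasibility forces $a\le0$, so $\bar u=0$ solves (1). Assumptions 1–3 hold with $v_\gamma=(0,1)^T$ and $\alpha=K=M=1$.

For $0<a<b$ the penalty term equals $\gamma a^3/(6b)$, and the stationarity conditions are

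$$
\frac{\gamma a^2}{2b}=1-a,\qquad\frac{\gamma a^3}{6b}=b^2.
$$

They are solved by

$$
a=\Big(1+(3\gamma^2/4)^{1/3}\Big)^{-1},\qquad b=\sqrt{a(1-a)/3}.
$$

For $\gamma>6$ we have $a<1/4$ and hence $0<a<b$. By strict convexity of $j_\gamma$ this point is $u_\gamma$. Substitution gives

$$
\|\delta_\gamma\|_{L^\infty}=a,\qquad j(\bar u)-V(\gamma)=\frac a2,\qquad\|u_\gamma-\bar u\|_{\mathscr U}^2=\frac{a(1+2a)}3,\qquad\frac\gamma2\|\delta_\gamma\|_{L^2}^2=\frac{a(1-a)}3.
$$

Both sides of (6) equal $a$. Since $a$ is of exact order $\gamma^{-2/3}$, both rates in (7) are attained here with $s=2/3$.
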